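# Factors of Sums of Squares, Degree Bounds and the Cost of Connectedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** An identity $f=\sigma+hf^2$, with $\sigma$ a sum of squares, shows that a polynomial $f$ which is positive somewhere is non-negative on $\mathbb R^n$. The deduction uses the connectedness of $\mathbb R^n$. We ask what it costs to replace this argument by an identity of Artin's type. Suppose $f$ and $q$ are coprime, of degrees $m$ and $e$, that $f$ is positive somewhere, and that $fq$ is a sum of squares. We show that $\tau^2f$ is a sum of squares for an explicit non-zero Pfaffian $\tau$ of degree at most $me/2$. If $fq$ is a sum of four squares, a denominator of degree at most $me/4$ exists, and Study determinants attain this bound. For the identity $f=\sigma+hf^2$ with $\deg h\ge m$, the worst-case cost is a factor of order $m$ in the degree. An upper bound of the same order holds on sets with non-empty interior defined by sos-concave inequalities.

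Write $\Sigma$ for the cone of sums of squares in $\mathbb R[x]=\mathbb R[x_1,\dots,x_n]$. Given $g_1,\dots,g_s\in\mathbb R[x]$, let $M$ be the preordering they generate and $K$ the set on which they are all non-negative. The condition $f\in M+(f^2)$ appears in Scheiderer's work [18], and Marshall [15, Theorem 1.4] derives it from boundary hessian conditions. Marshall also observes that it makes $\{f\ge0\}$ open and closed in $K$ [15, Proposition 1.2]. Thus an identity

$$f=\sigma+hf^2,\qquad \sigma\in\Sigma, \tag{$*$}$$

together with one positive value of $f$, proves that $f\ge 0$ on $\mathbb R^n$.

This is an unusual kind of proof. The identity says that $f(1-hf)\in\Sigma$, but it does not exhibit the sign of $1-hf$. That is supplied by topology. It is natural to ask how much the topology saves.

To make this precise, call a non-zero $\theta\in\Sigma$ a *multiplier* for $f$ if $\theta f\in\Sigma$, and call a non-zero polynomial $\tau$ a *denominator* for $f$ if $\tau^2f\in\Sigma$. Denote their least degrees by $\mu(f)$ and $\nu(f)$, so $\nu\le\mu\le2\nu$. If $f$ is a form, $\theta$ and $\tau$ may be taken to be forms, and homogenizing a non-negative polynomial changes neither number. Among polynomials of bounded degree, the conditions $\mu\le c$ and $\nu\le c$ are closed, as one sees by normalizing $\theta$ or $\tau$ and using that $\Sigma$ is closed in each degree. Our question is how large $\mu(f)$ and $\nu(f)$ can be in terms of the degrees in $(*)$.

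Hilbert [10] bounded $\nu$ for ternary forms, using a chain of non-negative cofactors of decreasing degree. Reznick's bound [17] for positive definite forms depends on the minimum on the sphere. The bound of Lombardi, Perrucci and Roy [14] applies to every non-negative polynomial and is a tower of five exponentials. Sharp bounds are known on curves [3], and the cases where a quadratic multiplier always suffices are determined in [6]. For presentations in an archimedean quadratic module under the classical optimality conditions, Huang [11] gives bounds involving the conditioning of the problem. No bound on $\mu$ valid for all non-negative polynomials can be independent of $n$, even for quartics [2].

We show that $(*)$ does give a bound independent of $n$. More generally, if $f$ and $q$ are coprime, of degrees $m$ and $e$, if $f$ is positive somewhere, and if $fq\in\Sigma$, then

$$\nu(f)\le me/2$$

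(Theorem 2.1). For $(*)$ with $\deg h\le d$, this yields a denominator without real zeros and the bound $\mu(f)\le m(m+d)$. The same construction gives bounds for Cassels' elimination of a variable from the denominator and for norms of sums of squares. In Section 3 we treat $f\in M+(f^2)$ when the $g_i$ are sos-concave and $K$ has interior points.

The last section concerns sharpness. If $fq$ is a sum of four squares, then $\nu(f)\le me/4$ (Theorem 2.5), and Study determinants give equality (Theorem 4.1). Whenever $4\mid m$ and $8\mid d$, some strictly positive $f$ satisfies $(*)$ and has $\mu(f)>md/16$ (Theorem 4.3). So, for $d\ge m$, connectedness saves a factor of order $m$ in the worst case, and never more.

Several ingredients are classical. Without degree bounds, results on factors of sums of squares follow from Artin's theorem, or from Euclidean descent in one variable as in the work of Cassels and Pfister [5, 13]. We know of no earlier bound which is polynomial in the degrees. Lemma 1.1 is a form of Cayley's expansion of a skew determinant. The kernel argument in Proposition 1.2 and the Hankel factorization in Theorem 2.5 are borrowed from linear systems theory [12]. Pfaffians of scalar products also occur as denominators in vector Padé approximation [8].

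## 1 A Pfaffian Identity

The Pfaffian of a skew-symmetric matrix of odd size is taken to be zero.

**Lemma 1.1** *Let $W$ be a skew-symmetric $m\times m$ matrix, $U$ an $m\times r$ matrix and $C=\operatorname{diag}(c_1,\dots,c_r)$, all over a commutative $\mathbb R$-algebra. For $I\subseteq\{1,\dots,r\}$, let $c_I=\prod_{i\in I}c_i$, and let $U_I$ consist of the columns of $U$ indexed by $I$. Then*

$$\det(W+UCU^T)=\sum_I c_I\operatorname{Pf}(W_I)^2,\qquad W_I:=\begin{pmatrix}W&U_I\\-U_I^T&0\end{pmatrix}.$$

**Proof** By Schur's formula, the left side is the determinant of

$$\begin{pmatrix}W&U\\-CU^T&1_r\end{pmatrix}.$$

Each of the last $r$ rows is the sum of a unit row and a row supported on the first $m$ columns. Expand multilinearly. Choosing the unit rows exactly for $i\notin I$ gives $c_I\det W_I$. ■

Let $A=\mathbb R[y]$ be a polynomial ring and $t$ a further variable. In this section, $\deg$ denotes a weighted degree in which $t$ has weight $1$ and the $y_j$ have arbitrary positive weights. Suppose

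$$fq=\sum_{i=1}^r c_ip_i^2,\qquad f,q,p_i\in A[t],\quad 0\ne c_i\in A, \tag{1.1}$$

where $f$ is monic of degree $m\ge1$ in $t$, and

$$\deg f=m,\qquad \deg q\le e,\qquad \deg(c_ip_i^2)\le m+e. \tag{1.2}$$

Substituting new variables $z,w$ of weight $1$ for $t$, put

$$B(z,w)=\frac{2\sum_i c_ip_i(z)p_i(w)-f(z)q(w)-q(z)f(w)}{z-w}.$$

The numerator is symmetric, and it vanishes for $z=w$ by (1.1). Hence $B$ is a polynomial and $B(w,z)=-B(z,w)$. Write

$$B\equiv\sum_{0\le a,b<m}J_{ab}z^aw^b \mod (f(z),f(w)).$$

Then $J=(J_{ab})$ is a skew-symmetric matrix over $A$. Define $\tau:=\operatorname{Pf}(J)\in A$.

**Proposition 1.2** *Assume (1.1) and (1.2).*

(i) *$\deg\tau\le me/2$.*

(ii) *$\tau^2f=\sum_Ic_Iw_I^2$, where $w_I\in A[t]$ and $\deg(c_Iw_I^2)\le me+m$.*

(iii) *Let $y$ be a real point with $c_i(y)\ge0$ for all $i$. Then $\tau(y)=0$ if and only if $f,q,c_1p_1,\dots,c_rp_r$, specialized at $y$, have a common complex root.*

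**Proof** Reduction modulo $f$ does not raise the degree, so $\deg J_{ab}\le m+e-1-a-b$. Therefore
$$\deg\det J\le m(m+e-1)-m(m-1)=me,$$
which gives (i).

Use the basis $1,t,\dots,t^{m-1}$ of $A[t]/(f)$. Let $Z$ be the matrix of multiplication by $t$, and let the $i$-th column of $U$ be the coordinate vector of $p_i$. Reducing $(z-w)B$ modulo $(f(z),f(w))$ yields

$$ZJ-JZ^T=2UCU^T. \tag{1.3}$$

Thus $(Z-t1_m)J$ has symmetric part $UCU^T$, say $(Z-t1_m)J=W+UCU^T$ with $W$ skew-symmetric. Its determinant is $(-1)^mf\det J=\tau^2f$. Lemma 1.1 gives the identity in (ii), with $w_I=\operatorname{Pf}(W_I)$.

For the degrees, assign the number $(m+e)/2-a$ to the index $a\in\{0,\dots,m-1\}$, and the number $-\frac12\deg c_i$ to the index $i\in I$. The degree of each entry of $W_I$ is at most the sum of the numbers assigned to its row and its column. Hence $\deg\det W_I\le me+m-\deg c_I$.

For (iii), specialize everything at $y$. Let $\xi$ be a real vector with $J\xi=0$. By (1.3), $\xi^TUCU^T\xi=0$, so $CU^T\xi=0$. Applying (1.3) again gives $JZ^T\xi=0$. So the kernel of $J$, and also its complexification, is stable under $Z^T$ and annihilated by $CU^T$.

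If this kernel is non-zero, its complexification contains an eigenvector of $Z^T$. Up to scalars, these eigenvectors are $\xi_\alpha=(1,\alpha,\dots,\alpha^{m-1})^T$ with $f(\alpha)=0$. The condition $CU^T\xi_\alpha=0$ says that $c_ip_i(\alpha)=0$ for all $i$.

Finally, for any common root $\alpha$ of $f$ and the $c_ip_i$, the row $\xi_\alpha^TJ$ is the coefficient vector of

$$B(\alpha,w)=q(\alpha)\frac{f(w)}{w-\alpha},$$

a polynomial of degree less than $m$. This row is zero exactly when $q(\alpha)=0$. Both implications follow. ■

## 2 Application to Factors of Sums of Squares

From now on, $\deg$ is the total degree unless weights are specified. The leading form of a polynomial $f$ of degree $m$ is denoted by $f_m$.

**Theorem 2.1** *Suppose $fq=p_1^2+\dots+p_r^2\ne0$ in $\mathbb R[x]$, where $f,q,p_1,\dots,p_r$ have no non-constant common factor. Let $\deg f=m\ge1$ and $\deg q=e$, and assume $f$ is positive somewhere. Then $f$ has a denominator $\tau$ of degree at most $me/2$.*

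*For any $v\in\mathbb R^n$ with $f_m(v)\neq0$, one can choose $\tau$ to be constant on each real line parallel to $v$, and to vanish on such a line exactly when $f,q,p_1,\dots,p_r$ have a common zero on its complexification.*

**Proof** Choose linear coordinates $(y,t)$ in which $v$ spans the $t$-axis. Then $f=cf^\circ$, with $c\in\mathbb R\setminus\{0\}$ and $f^\circ$ monic of degree $m$ in $t$. Apply Proposition 1.2 to $f^\circ\cdot cq=\sum p_i^2$, with all weights and all $c_i$ equal to $1$.

By Gauss's lemma, $f,q,p_1,\dots,p_r$ generate the unit ideal of $\mathbb R(y)[t]$. So they have no common root for a general real $y$, and $\tau\ne0$ by (iii). By (ii), $\tau^2f^\circ\in\Sigma$, whence $f^\circ\ge0$. Since $f$ is positive somewhere, $c>0$. The remaining assertions are (i) and (iii). ■

**Corollary 2.2** *Suppose $f$ has degree $m\ge1$, is positive somewhere, and satisfies $(*)$ with $\deg h\le d$, where $d\ge 0$. Then $f$ has a denominator of degree at most $m(m+d)/2$ with no real zeros. In particular, $\mu(f)\le m(m+d)$.*

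**Proof** Take $q=1-hf$. It has no complex zero in common with $f$. ■

Note. The proofs so far remain valid over any real closed field.

Part (i) of the next result is a quantitative form of the sign-changing criterion [4, Theorem 4.5.1]. Part (ii) bounds the degree in Cassels' theorem [5], although it does not preserve the number of squares.

**Corollary 2.3** *Let $f\ge0$ have degree $m\geq 1$.*

(i) *Suppose $f$ is irreducible. Let $\ell$ be least such that $f$ divides some $\sum p_i^2$, where the $p_i$ have degree at most $\ell$ and are not all divisible by $f$. Then*
$$\ell-m/2\le\nu(f)\le m(\ell-m/2).$$

(ii) *If $x_n^m$ occurs in $f$, then $f$ has a denominator of degree at most $m\,\nu(f)$ which does not involve $x_n$.*

**Proof** The upper bound in (i) is Theorem 2.1 with $e\le2\ell-m$. Now write $\tau_0^2f=\sum p_i^2$ with $\deg\tau_0=\nu(f)$. By minimality, $\tau_0$ and the $p_i$ have no non-constant common factor. If $f$ is irreducible, it therefore cannot divide every $p_i$, since it would then divide $\tau_0$. This gives the lower bound in (i). For (ii), apply Theorem 2.1 with $q=\tau_0^2$. ■

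By Knebusch's norm principle [13], the norm of a sum of squares in a finite field extension is a sum of squares. Here is a version with a degree bound.

**Corollary 2.4** *Let $P\in\mathbb R[y,t]$ have total degree $k\ge1$ and be monic of degree $k$ in $t$. Let $\sigma$ be a sum of squares in $\mathbb R[y,t]$ of degree at most $2\ell$, where $\ell\ge1$. Then $\operatorname{Res}_t(P,\sigma)$ has a denominator of degree at most $2k(k-1)\ell$.*

**Proof** Let $z_1,\dots,z_k$ be the roots of $P$ in an algebraic closure of $\mathbb R(y)$. Since the conclusion passes to limits, we may assume that the $\sigma(z_j)$ are distinct and non-zero. Indeed, this can be arranged at $y=0$ by perturbing the constant term of $P$, and then adding $\epsilon(t+c)^2$ to $\sigma$, with $c$ large and $\epsilon>0$ small.

Write $\sigma=\sum p_i^2$. With a new variable $u$, put

$$v_j=(u,p_1(z_j),\dots,p_r(z_j)),\qquad n_j=v_j\cdot v_j,\qquad f=\prod_jn_j,\qquad w=\sum_j\frac f{n_j}v_j.$$

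Then $w\cdot w=fq$, where

$$q=\sum_j\frac f{n_j}+\sum_{j\ne l}(v_j\cdot v_l)\frac f{n_jn_l}.$$

The polynomials $f$, $q$ and the components of $w$ are symmetric in the $z_j$, so they lie in $\mathbb R[y,u]$. Give $u$ weight $1$ and the $y_i$ weight $1/\ell$. Then (1.2) holds with $m=2k$ and $e=2k-2$, and with $u$ in the role of $t$.

The first component of $w$ is $\frac12\partial f/\partial u$, which is coprime to $f$ because $f$ has distinct roots. Proposition 1.2 therefore gives a non-zero $\tau\in\mathbb R[y]$ of total degree at most $2k(k-1)\ell$ such that $\tau^2f$ is a sum of squares. Set $u=0$. ■

For sums of four squares, quaternions allow us to halve the bound. Let $S_k$ denote the Study determinant on $M_k(\mathbb H)$, that is, the determinant of the $2k\times2k$ complex matrix obtained through $\mathbb H\subset M_2(\mathbb C)$; see [1]. It is a non-negative multiplicative form of degree $2k$ in $4k^2$ real variables. It is irreducible, since over $\mathbb C$ it becomes the generic determinant. By Cramer's rule, $S_k(X)X^{-1}$ has polynomial entries.

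**Theorem 2.5** *Suppose $f$ and $q$ are coprime, of degrees $m\ge1$ and $e$, that $f$ is positive somewhere, and that $fq$ is a sum of four squares. Then $\tau^2f$ is a sum of four squares for some non-zero $\tau$ of degree at most $me/4$.*

**Proof** As in Theorem 2.1, we may assume that $f\in A[t]$ is monic of degree $m$ in $t$, where $A=\mathbb R[y]$. The ring $D=\mathbb H\otimes\mathbb R(y)$ is a division ring. Write $fq=v\bar v$ with $v\in(\mathbb H\otimes A)[t]$, and define monic $u_1,u_2\in D[t]$ by

$$D[t]v+D[t]f=D[t]u_1,\qquad vD[t]+fD[t]=u_2D[t].$$

The norm $u_j\bar u_j$ divides both $fq$ and $f^2$, so it divides $f$. Conversely, every element of either ideal has norm divisible by $f$. Hence $u_j\bar u_j=f$, and $u_j$ has degree $k:=m/2$ in $t$. It follows that, for $a\in D[t]$,

$$va\in fD[t]\iff a\in\bar u_1D[t],\qquad av\in fD[t]\iff a\in D[t]\bar u_2. \tag{2.1}$$

Let $\tau_j\in A$ be the least common denominator of the coefficients of $u_j$. Each $\tau_j^2f$ is a sum of four squares, so it suffices to show that $\deg(\tau_1\tau_2)\le me/2$.

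For $a\in D[t]$, let $\gamma(a)$ be the coefficient of $t^{-1}$ in the expansion of $a/f$ at infinity. Put $h_j=\gamma(vt^j)\in\mathbb H\otimes A$. Then $\deg h_j\le(e-m)/2+j+1$, so

$$\Delta:=S_k\big((h_{i+j})_{0\le i,j<k}\big)$$

has degree at most $k(e-m)+2k^2=me/2$. We show that $\Delta\ne0$ and that $\tau_1\tau_2$ divides $\Delta$. We may assume $A\neq\mathbb R$, since otherwise the $\tau_j$ are constants.

Fix a prime element $\pi$ of $A$ and put $\mathcal O=\mathbb H\otimes A_{(\pi)}$. This is an Azumaya algebra over a discrete valuation ring, hence a maximal order in $D$, and so its one-sided ideals are principal [16, §18].

Let $\Lambda$ be the image of $v\mathcal O[t]$ in $D[t]/(f)$. It is a finitely generated torsion-free right $\mathcal O$-module, so it is free, and its rank is $k$ by (2.1). In a basis of $\Lambda$, represent multiplication by $t$, the element $v$ and the functional $\gamma$ by a matrix $T$, a column $b$ and a row $c$, all over $\mathcal O$. Then $h_j=cT^jb$, so

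$$(h_{i+j})=PQ,$$

where $P$ has rows $cT^i$ and $Q$ has columns $T^jb$, for $0\le i,j<k$.

For $a=\sum a_jt^j$, we have $\sum T^jb\,a_j=0$ exactly when $va\in fD[t]$. Also $\sum a_jcT^j=0$ exactly when $\gamma(avt^i)=0$ for all $i\ge0$, that is, when $av\in fD[t]$. By (2.1), $P$ and $Q$ are invertible over $D$, so $\Delta\ne0$.

Moreover, the lower coefficients of $\bar u_1$ form the column $-Q^{-1}T^kb$, and those of $\bar u_2$ form the row $-cT^kP^{-1}$. Thus $S_k(Q)u_1$ and $S_k(P)u_2$ have coefficients in $\mathcal O$. Since $\Delta=S_k(P)S_k(Q)$, we get $\operatorname{ord}_\pi(\tau_1\tau_2)\le\operatorname{ord}_\pi\Delta$. ■

## 3 The Condition $f\in M+(f^2)$ for Concave Constraints

Following [9], call $g$ *sos-concave* if $-\nabla^2g=P^TP$ for some polynomial matrix $P$. Linear polynomials and concave quadratics are examples. Denote by $M_\ell$ the set of sums of terms $w^2g_{i_1}\cdots g_{i_k}$, $k\ge0$, each of degree at most $\ell$.

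**Theorem 3.1** *Suppose $g_1,\dots,g_s$ are sos-concave and $K$ has non-empty interior. Let $f$ have degree $m\ge1$ and be positive at some point of $K$. If $f=\sigma+hf^2$ with $\sigma\in M_\ell$, then there exists $\theta\in\Sigma$, strictly positive on $K$, such that $\theta f\in M_{4m\ell}$.*

**Proof** Fix $p\in K$ with $f(p)>0$. We first find $\tau_p$ such that $\tau_p^2f\in M_{4m\ell}$ and $\tau_p(x)\ne0$ whenever $x\in K$ and $f_m(x-p)\ne0$. We may assume that $p=0$, that $f(0)=1$, and that no $g_i$ is constant.

Put $\omega=1+t^2$ and $q=1-hf$. Since $fq=\sigma$, we have $\deg q\le\ell-m$. Define

$$F=\omega^mf(x/\omega),\qquad Q=\omega^{\ell-m}q(x/\omega).$$

Give $t$ weight $1$ and each $x_j$ weight $2$. Then $F$ is monic of degree $2m$ in $t$, and has weighted degree $2m$.

Let $g$ be one of the $g_i$, of degree $d$. The polynomial $\psi(\lambda,x)=-x^T\nabla^2g(\lambda x)x$ is a sum of squares, of degree at most $d-2$ in $\lambda$. The remainder formula for linear interpolation gives

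$$g(\lambda x)=\lambda g(x)+(1-\lambda)g(0)+\lambda(1-\lambda)\iint\psi(a\lambda+b,x)\,da\,db,$$

where the integral is over $a,b\ge0$, $a+b\le1$. Taking $\lambda=1/\omega$, we obtain

$$\omega^dg(x/\omega)=\omega^{d-1}g(x)+t^2\omega^{d-1}g(0)+t^2\iint\omega^{d-2}\psi(a/\omega+b,x)\,da\,db.$$

The last two terms are sums of squares in $\mathbb R[x,t]$, and all three have weighted degree at most $4d$.

Substitute these expressions into $FQ=\omega^\ell\sigma(x/\omega)$. This gives $FQ=\sum c_ip_i^2$, where each $c_i$ is a product of some of the $g_j(x)$, and each term has weighted degree at most $4\ell$.

Apply Proposition 1.2 with $2m$ and $4\ell-2m$ in place of $m$ and $e$, and set $t=0$. We obtain $\tau_p^2f$ as a sum of terms $c_Iw_I^2$ of ordinary degree at most $m(4\ell-2m+1)\le4m\ell$.

Suppose $x\in K$ and $\tau_p(x)=0$. By Proposition 1.2(iii), $F(x,\cdot)$ and $Q(x,\cdot)$ have a common root $\alpha$. Since $f$ and $q$ have no common complex zero, $\omega(\alpha)=0$. Hence $f_m(x)=F(x,\alpha)=0$, as required.

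Finally, $K$ is convex with non-empty interior, so $\{p\in K\mid f(p)>0\}$ has non-empty interior. As $p$ ranges over this set, the hypersurfaces $f_m(x-p)=0$ have no common point. By Hilbert's basis theorem, finitely many of them already have no common point. Let $\theta$ be the sum of the corresponding $\tau_p^2$. ■

Convexity of the set $K$ cannot replace the hypothesis on the generators; see Example 4.4.

## 4 Sharpness of the Bounds

Write $X\in M_k(\mathbb H)$, $k\ge2$, in block form with upper left block $X'$ of size $k-1$, remaining column $b$, remaining row $c$ and corner $d$. Then $S_k(X)=S_{k-1}(X')\,|d-cX'^{-1}b|^2$, so

$$S_k(X)S_{k-1}(X')=\big|S_{k-1}(X')(d-cX'^{-1}b)\big|^2. \tag{4.1}$$

The right side is a sum of four squares of polynomials. Theorem 2.5 therefore applies with $m=2k$ and $e=2k-2$. Its bound is attained, even when any number of squares is allowed.

**Theorem 4.1** *For $k\ge2$, $\mu(S_k)=\nu(S_k)=k(k-1)$.*

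The form $S_2$ is the difference of the two sides of the Cauchy–Schwarz inequality on $\mathbb H^2$. That this is not a sum of squares is known; *cf.* [7].

**Proof** Pairing consecutive factors by (4.1), and using $S_1\in\Sigma$, we see that $S_1\cdots S_{k-1}$ and $S_1\cdots S_k$ are sums of squares. Thus $\nu(S_k)\le\mu(S_k)\le k(k-1)$.

For a non-zero form $p$ on $M_k(\mathbb H)$, consider

$$p\big(G\operatorname{diag}(t_1,\dots,t_k)G'\big),$$

where $G,G'$ are generic quaternion matrices and the $t_i$ are real variables. Let $E(p)\subseteq\mathbb N^k$ be the set of exponents of $t$ which occur. It is non-empty and stable under permutations, and each of its elements has coordinate sum $\deg p$. Let $\beta$ be its lexicographically largest element. It suffices to prove that

$$\beta_j-\beta_{j+1}\ge2\qquad(1\le j<k) \tag{4.2}$$

whenever $p$ is a multiplier or a denominator for $S_k$.

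*The case $k=2$.* Put $\gamma(p)=\beta_1-\beta_2$. This number is non-negative, additive on products, and congruent to $\deg p$ modulo $2$. Also $\gamma(\sum p_i^2)=2\max\gamma(p_i)$ for non-zero forms $p_i$ of equal degree.

Suppose $\gamma(p)=0$. Then $p(G\operatorname{diag}(t,t^{-1})G')=p(GG')$, so $p$ is invariant under left multiplication by all conjugates of $\operatorname{diag}(t,t^{-1})$. Taking commutators shows that the group they generate contains all elementary matrices. Hence it contains $SL_2(\mathbb H)=\{S_2=1\}$. Thus $p$ is constant on $\{S_2=1\}$. By homogeneity and the irreducibility of $S_2$, the form $p$ is a constant times a power of $S_2$.

It follows that no odd power of $S_2$ is a sum of squares. Indeed, in an expression $S_2^a=\sum p_i^2$, each $p_i$ has $\gamma(p_i)=0$, so its degree $2a$ is divisible by $4$. Consequently, no multiplier or denominator has $\gamma=0$.

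A multiplier has even degree, so it cannot have $\gamma=1$. Suppose a denominator $p$ has $\gamma(p)=1$. Then $p$ has an irreducible factor $\pi$ of odd degree, and $\gamma(\pi)=1$. Since $\pi$ changes sign, it divides each $p_i$ in $p^2S_2=\sum p_i^2$ [4, Theorem 4.5.1]. So $p/\pi$ is a denominator with $\gamma=0$, a contradiction.

*The general case.* Suppose $\beta_j-\beta_{j+1}\le1$. Substitute

$$X=G\operatorname{diag}(t_1,\dots,t_{j-1},Y,t_{j+2},\dots,t_k)G',\qquad Y\in M_2(\mathbb H).$$

Then $S_k(X)=S_k(GG')\,S_2(Y)\prod_{i\ne j,j+1}t_i^2$. Take the part of $p(X)$ which is lexicographically highest for $(\deg_{t_1},\dots,\deg_{t_{j-1}},\deg_Y)$. Taking highest parts respects products and preserves sums of squares. Giving $G$, $G'$ and the $t_i$ general values therefore produces a non-zero form $p'(Y)$ which is a multiplier or a denominator for $S_2$.

Now substitute $Y=G_1\operatorname{diag}(t_j,t_{j+1})G_1'$, with $G_1,G_1'$ generic. The exponents of $t$ occurring in $p(X)$ are then exactly those in $E(p)$. An exponent $\alpha$ occurring in the highest part satisfies $\alpha_i=\beta_i$ for $i<j$, and

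$$\alpha_j+\alpha_{j+1}\ge\beta_j+\beta_{j+1}\ge2\beta_j-1.$$

By symmetry we may assume $\alpha_j\ge\alpha_{j+1}$. Then $\alpha_j\ge\beta_j$, and the maximality of $\beta$ forces first $\alpha_j=\beta_j$ and then $\alpha_{j+1}=\beta_{j+1}$. Hence $\gamma(p')\le1$, contradicting the case $k=2$. This proves (4.2). ■

For sums of arbitrarily many squares, the best constant in Theorem 2.1 thus lies between $1/4$ and $1/2$. We have not determined it.

We turn to the identity $(*)$. We use the fact that a power of the sum of the squares of the variables is an interior point of the cone of sums of squares of forms of that degree [15, Proposition 5.3]. We also use the following result of Blekherman, Gouveia and Pfeiffer [2]. Let $N$ be even, and put

$$G_0=\Big(\sum_{i=1}^Nx_i-\frac N2\Big)\Big(\sum_{i=1}^Nx_i-\frac N2-1\Big),$$

which is non-negative on $\{0,1\}^N$. Then there are no $\theta,\sigma\in\Sigma$, of degrees at most $N-2$ and $N$ respectively, such that $\theta G_0=\sigma$ on $\{0,1\}^N$ and $\theta$ is not identically zero there.

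The quartic in the next lemma, and its lower bound, follow [2]. We need an upper bound for the same quartic.

**Lemma 4.2** *For each even $N\ge4$, there is a positive definite quartic form $H(x_0,\dots,x_N)$ with $\mu(H)\ge N-2$ and $\|x\|^{2N-4}H\in\Sigma$.*

**Proof** Let $\mathcal Z$ be the set of functions on $\{0,1\}^N$ which do admit a pair $\theta,\sigma$ as above. Normalizing the sum of the values of $\theta$ shows that $\mathcal Z$ is closed. Choose $\eta>0$ with $G_0+\eta\notin\mathcal Z$, and let $H_0$ be the homogenization of $G_0+\eta$ to degree $4$. Put

$$b_i=x_i(x_i-x_0),\qquad H=H_0+\lambda\sum_{i=1}^Nb_i^2.$$

Suppose $H$ has a homogeneous multiplier $\theta$ of degree at most $N-4$. There are points $a\in\mathbb R^N$ arbitrarily close to $0$ with $\theta(1,a)\ne0$. For these, the function $x\mapsto H(1,x+a)$ lies in $\mathcal Z$. Letting $a\to0$ gives $G_0+\eta\in\mathcal Z$, a contradiction. So $\mu(H)\ge N-2$.

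Let $\rho=\|x\|^2$. We claim that $\rho^{N-2}H$ is an interior sum of squares for large $\lambda$, which proves the remaining assertions. Otherwise, for arbitrarily large $\lambda$, there is a linear functional $L_\lambda$ on forms of degree $2N$ which is non-negative on squares and satisfies $L_\lambda(\rho^N)=1$ and $L_\lambda(\rho^{N-2}H)\le0$. These functionals lie in a compact set. A limit point $L$ satisfies

$$L\Big(\rho^{N-2}\sum b_i^2\Big)=0,\qquad L(\rho^{N-2}H_0)\le0.$$

By the Cauchy–Schwarz inequality, $L$ vanishes on the degree $2N$ part of $(b_1,\dots,b_N)$. Modulo this ideal, a form of given degree is multilinear in $x_1,\dots,x_N$, so it is determined by its values on $\{1\}\times\{0,1\}^N$.

For small $c>0$, the form $\rho^{N-2}H_0-c\rho^N$ is positive on that set. By interpolation, it is congruent to the square of a form of degree $N$. Hence $L(\rho^{N-2}H_0)\ge c$, a contradiction. ■

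**Theorem 4.3** *Let $m>0$ be a multiple of $4$ and $d\ge0$ a multiple of $8$. For suitable $n$, there is a strictly positive $f\in\mathbb R[x_1,\dots,x_n]$ of degree $m$, with $f_m$ positive definite, which satisfies $(*)$ with $\deg h=d$ and has*

$$\mu(f)\ge\frac{m(d+8)}{16}.$$

**Proof** Put $r=m/4$ and $N=4+d/4$, and take $H$ from Lemma 4.2. Let $y_1,\dots,y_r$ be disjoint blocks of $N+1$ variables, and let $\rho=\sum\|y_j\|^2$. For $\epsilon>0$, put

$$F_j=\prod_{i=1}^j\big(H(y_i)+\epsilon\rho^2\big),\qquad F=F_r.$$

Thus $F$ is positive definite of degree $m$. Let $f$ be obtained from $F$ by setting one variable, say $x_0$, equal to $1$.

Consider a multiplier for $\prod_jH(y_j)$. Its lexicographically highest multihomogeneous part, with respect to the blocks, is again a multiplier. Giving general values to all blocks but one shows that this part has degree at least $N-2$ in each block. So $\mu(\prod_jH(y_j))\ge r(N-2)$. Since the conditions $\mu\le c$ are closed, we can fix $\epsilon>0$ so small that

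$$\mu(f)=\mu(F)\ge r(N-2)=\frac{m(d+8)}{16}.$$

Put $\delta=m+2N-8=m+d/2$, an even number. We claim that $\rho^{\delta-m}F^2$ is an interior sum of squares. Granting this, $x_0^{2\delta-m}F+c\rho^{\delta-m}F^2\in\Sigma$ for large $c$. Setting $x_0=1$ then gives $(*)$ with $\deg h=2(\delta-m)=d$.

To prove the claim, let $L$ be a linear functional on forms of degree $2\delta$ which is non-negative on squares. Define $L$ on forms of lower even degree by first multiplying by the appropriate power of $\rho$. We must show that $L(F^2)=0$ implies $L=0$. Since $\rho^\delta$ is interior, it is enough to reach $L(1)=0$. So we show that

$$L(F_j^2)=0\ \Longrightarrow\ L(F_{j-1}^2)=0\qquad(1\le j\le r).$$

Write $g=F_{j-1}$ and $y=y_j$, and put $\alpha_i=L(g^2\|y\|^{2i})$ for $0\le i\le N-2$. By the Cauchy–Schwarz inequality, $L(F_ja)=0$ for each form $a$ of even degree at most $\delta$. Taking $a=g\|y\|^{2N-4}$ gives

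$$L\big(g^2\|y\|^{2N-4}H(y)\big)+\epsilon\alpha_{N-2}=0.$$

Both terms are non-negative, by Lemma 4.2, so $\alpha_{N-2}=0$.

The forms $g^2\|y\|^{2i-2}(a\rho+b\|y\|^2)^2$, $a,b\in\mathbb R$, are sums of squares. Hence $\alpha_i^2\le\alpha_{i-1}\alpha_{i+1}$ for $1\le i\le N-3$, and so $\alpha_2=0$. Since $c\|y\|^4\pm H(y)\in\Sigma$ for large $c$, it follows that $L(g^2H(y))=0$. Finally,

$$0=L(F_jg)=L(g^2H(y))+\epsilon L(g^2),$$

so $L(g^2)=0$. ■

When $d\ge m$, the bounds on $\mu(f)$ in Corollary 2.2 and Theorem 4.3 differ by a factor of at most $32$.

**Example 4.4** Take $H$ from Lemma 4.2 and put $p(y)=H(1,y)$, for $y\in\mathbb R^N$. Let $M$ be the preordering in $\mathbb R[u,y]$ generated by $g=u(1+u^2p(y))$. Then $K$ is the half-space $u\ge0$, and

$$u=g-(up)u^2$$

is a presentation of $u$ in $M+(u^2)$ of degree $7$.

Suppose $(\sigma_0+\sigma_1g)u=\sigma_2+\sigma_3g\ne0$, with $\sigma_i\in\Sigma$. Compare leading coefficients in $u$. According to the parity of the degree in $u$, the leading coefficient of either $\sigma_1$ or $\sigma_3$ is a multiplier for $p$. So some $\sigma_i$ has degree at least $N-2$. Thus, for arbitrary generators, Theorem 3.1 has no analogue with a bound independent of the number of variables, even when $K$ is a half-space.
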